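\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\title{Sparse Group Distributionally Robust Optimization\\ without Bandits: A Short Proof via Proxy Groups}
\author{Claude}
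\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen, Mehta and Guzm\'an proved that under $(\lambda,\beta)$-sparsity, the leading term in the sample complexity of group distributionally robust optimization (GDRO) is linear in $\beta$ instead of the number of groups $K$. Their proof rests on a high-probability regret bound for non-oblivious sleeping bandits. We give a short, self-contained proof of this sample complexity bound that uses no bandit algorithm. Whenever a group is clearly not the worst one, we let the empirically worst group stand in for it. Then $\beta$ samples supply a reward for all $K$ groups, and ordinary Hedge can be played against gradient descent, both with constant step sizes. The only concentration inequality needed is Azuma--Hoeffding. Adding one line to the algorithm makes it adapt to the best $\lambda$, without the covers and the $\ln(1/\eps)$ overhead of the earlier adaptive method.
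\end{abstract}

\section{Introduction}

A model that serves several populations is often judged by the population it serves worst. Group distributionally robust optimization (GDRO) makes this the training objective~\cite{Sagawa}. Given $K$ distributions with risks $R_1,\dots,R_K$, the learner minimizes $\max_i R_i(\theta)$ over a convex set $\Theta\subset\mathbb{R}^n$. It chooses the distribution from which each sample is drawn, and wants to come within $\eps$ of the optimum using few samples.

For bounded, convex, $G$-Lipschitz losses on a set of radius $D$, the minimax sample complexity is $(D^2G^2+K)/\eps^2$ up to logarithmic factors~\cite{Soma,Zhang}. Nguyen, Mehta and Guzm\'an~\cite{NMG} identified a condition under which fewer samples suffice. Suppose that at every $\theta$, some set of at most $\beta_\lambda$ groups has risks at least $\lambda$ above those of all remaining groups. Their main theorem~\cite[Theorem~3.4]{NMG} shows that a learner who is given $\lambda$ can find an $\eps$-optimal hypothesis, with probability $1-\delta$, from
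\begin{equation}\label{eq:source}
O\left(\frac{Kn\ln(GDK/\delta)}{\lambda^2}+\frac{(D^2G^2+\beta_\lambda)\ln(K/\delta)}{\eps^2}\right)
\end{equation}
samples.\footnote{We read~\eqref{eq:source} with $K\ge2$ and $GD\ge1$, so that its logarithms are bounded away from zero. One may always enlarge $G$. Theorem numbers refer to the arXiv version of~\cite{NMG}.} The difficulty is that the few relevant groups change as $\theta$ moves.

\subsection{Contributions and Techniques}

We give a simpler proof of~\eqref{eq:source} under the same assumptions. The whole proof is in Appendix~\ref{app:main}. It yields slightly sharper bounds, which are listed in Table~\ref{tab:results}.

\begin{table}[t]
\centering
\caption{High-probability sample complexity, up to universal constants. Here $F(\lambda)$ is the expression in~\eqref{eq:source}, and $F'(\lambda)=O(F(\lambda))$ is the expression in~\eqref{eq:main}.}
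\label{tab:results}
\smallskip
\begin{tabular}{llcl}
\toprule
Result & Bound & $\lambda$ given? & Max-player\\
\midrule
\cite[Theorem 3.4]{NMG} & $F(\lambda)$ & yes & sleeping bandit\\
Theorem~\ref{thm:main} & $F'(\lambda)$ & yes & Hedge\\
\midrule
\cite[Theorem 4.1]{NMG} & $\ln(1/\eps)\,\inf_\lambda F(\lambda)$ & no & sleeping bandit\\
Theorem~\ref{thm:adaptive} & $\inf_\lambda F'(\lambda)$ & no & Hedge\\
\bottomrule
\end{tabular}
\end{table}

As in~\cite{NMG}, a pilot sample estimates all risks to within a fraction of $\lambda$, and a game is then played between a min-player who picks hypotheses and a max-player who weights the groups. In~\cite{NMG}, low-risk groups are put to sleep and the max-player observes one group per round. The analysis therefore needs per-action regret, importance-weighted estimates with implicit exploration, and learning rates that track the sizes of the active sets. Its min-player is analyzed through a second, ``ghost'' sequence of iterates. Three changes remove all of these.

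\begin{enumerate}
\item \emph{Proxies replace sleeping.} A low-risk group stays in the game and is represented by the group of largest empirical risk. This can only raise its risk at the current hypothesis. Since the representative is itself one of the $K$ groups, its risk at the optimum is still at most the optimal value.
\item \emph{Full information replaces bandit feedback.} There are at most $\beta_\lambda$ representatives, and the max-player samples all of them. It does so once per block of gradient steps, so the costs of the two players add instead of multiplying. No step size or horizon depends on $\beta_\lambda$.
\item \emph{One supermartingale carries the noise of the game.} We apply the two deterministic regret bounds to the observed losses and compare with a fixed optimum. What is left has bounded increments with nonpositive conditional mean.
\end{enumerate}

These changes simplify the algorithm as well as its analysis, so our learner differs from the learner \texttt{SB-GDRO} for which~\cite{NMG} state~\eqref{eq:source}. For readers who want the bound for that particular procedure, Appendix~\ref{app:sb} proves it directly. Nothing else depends on that appendix.

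\subsection{Related Works}

The closest work is~\cite{NMG}, which builds on the sleeping-bandit analysis of~\cite{NM} and on implicit exploration~\cite{Neu}. We know of no other proof of~\eqref{eq:source}. From~\cite{NMG} we take the pilot sample, and the idea of refining it when too many groups remain active. We do not revisit their lower bound or their fully dimension-free algorithm. Gap-dependent rates of a different kind, mainly for finite hypothesis sets, appear in~\cite{HJ}.

Playing Hedge~\cite{FS} against gradient descent~\cite{Zinkevich}, with one sample from every group at every step, is the classical approach to GDRO~\cite{NJLS,Zhang}. The conference version of~\cite{HJZ} proposed sampling all groups only once per block and reusing those samples. Zhang et al.~\cite{Zhang} observed that the reuse biases the estimates, and used a bandit max-player instead. The recent analysis of~\cite{Bai}, which does not treat sparsity, also uses importance weights and ghost iterates.

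Several of our devices are standard. Freezing the weights during a block and probing at a random time is a known reduction to full information~\cite{AK}. Applying concentration to loss values is the online-to-batch argument of~\cite{CCG}. Our test for low risk is the usual elimination rule~\cite{EMM}, and the pilot is analyzed by chaining~\cite{Dudley}. Proxies are related to the practice of crediting a sleeping expert with the learner's own loss~\cite{FSSW,CV}. The step that we have not seen elsewhere is to substitute the empirically worst group, for both players.

\section{Problem Setup}

Let $\Theta\subset\mathbb{R}^n$ be compact and convex, let $\ell:\Theta\times\mathcal{Z}\to[0,1]$ be a loss, and let $\gP_1,\dots,\gP_K$ be distributions on $\mathcal{Z}$, where $K\ge2$. Each query of a group $i\in[K]$ returns a fresh sample from $\gP_i$.

\begin{assumption}
Every $\theta\in\Theta$ has $\|\theta\|_2\le D$, and every $\ell(\cdot,z)$ is convex and $G$-Lipschitz.
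\end{assumption}

We write $\nabla\ell(\theta,z)$ for a subgradient of norm at most $G$, and $\Pi$ for Euclidean projection onto $\Theta$. Let $R_i(\theta)=\E_{z\sim\gP_i}\ell(\theta,z)$ and $\gL(\theta)=\max_iR_i(\theta)$. Fix a minimizer $\theta^*$ of $\gL$, and put $\gL^*=\gL(\theta^*)$ and $\err(\theta)=\gL(\theta)-\gL^*$. A hypothesis is \emph{$\eps$-optimal} if $\err(\theta)\le\eps$. Since $\err\le1$, we take $\eps\in(0,1]$. The failure probability is $\delta\in(0,1)$.

We use the Azuma--Hoeffding inequality~\cite{Hoeffding,Azuma} in the following form. If $Y_1,\dots,Y_T$ are adapted to a filtration $(\mathcal{F}_t)$, with $|Y_t|\le c$ and $\E[Y_t\mid\mathcal{F}_{t-1}]\le0$, then for every $x>0$,
\begin{equation}\label{eq:azuma}
\Pr\Big(\sum_{t=1}^TY_t>c\sqrt{2Tx}\Big)\le e^{-x}.
\end{equation}

\subsection{\texorpdfstring{$(\lambda,\beta)$}{(lambda, beta)}-Sparsity Structure}

\begin{definition}[\cite{NMG}]
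Let $\lambda\in(0,1]$. A nonempty set $U\subseteq[K]$ is \emph{$\lambda$-dominant} at $\theta$ if $R_j(\theta)\ge R_i(\theta)+\lambda$ whenever $j\in U$ and $i\notin U$. The problem is \emph{$(\lambda,\beta)$-sparse} if every $\theta\in\Theta$ has a $\lambda$-dominant set of size at most $\beta$. The least such $\beta$ is denoted by $\beta_\lambda$.
\end{definition}

The set $[K]$ is always $\lambda$-dominant, so $1\le\beta_\lambda\le K$. The learner does not know $\beta_\lambda$.

\section{Two-Player Game with Proxy Groups}\label{sec:main}

A \emph{pilot} of size $m$ consists of $m$ samples from each group. Let $\hat R_i(\theta)$ be the average loss of $\theta$ on the pilot samples of group $i$, and set
\[
H=n\ln(2+2GD)+\ln(8K^2/\delta),\qquad \alpha=16\sqrt{H/m}.
\]
The \emph{leader} $b(\theta)$ is the smallest index that maximizes $\hat R_i(\theta)$. The \emph{active set} at $\theta$ and the \emph{proxy} of group $i$ at $\theta$ are
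\[
S(\theta)=\big\{i:\hat R_i(\theta)>\hat R_{b(\theta)}(\theta)-2\alpha\big\},
\qquad
\sigma_\theta(i)=\begin{cases}i&\text{if }i\in S(\theta),\\ b(\theta)&\text{otherwise.}\end{cases}
\]
Every proxy lies in $S(\theta)$. Algorithm~\ref{alg:main} plays Hedge against projected gradient descent and redirects each query to its proxy. With $\Lambda=\ln(2K/\delta)$, its parameters are
\[
m_\lambda=\Big\lceil\frac{64^2H}{\lambda^2}\Big\rceil,\quad
T=\Big\lceil\frac{81\Lambda}{\eps^2}\Big\rceil,\quad
M=\Big\lceil\frac{D^2G^2}{\Lambda}\Big\rceil,\quad
\eta=\sqrt{\frac{\Lambda}{T}},\quad
\gamma=\frac{2D}{G\sqrt{MT}}.
\]
Note that $m\ge m_\lambda$ implies $4\alpha\le\lambda$.

\begin{algorithm}[ht]
\caption{\texttt{Proxy-GDRO} with a known $\lambda$}
\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} $K,D,G,\lambda,\eps,\delta$ and the set $\Theta$
\STATE Draw a pilot of size $m_\lambda$, and pick any $\theta\in\Theta$
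\FOR{each round $t=1,\dots,T$}
  \STATE Let $q_t$ be the distribution on $[K]$ with $q_{t,i}\propto\exp\big(\eta\sum_{r<t}x_{r,i}\big)$
  \FOR{$s=1,\dots,M$}
    \STATE Record $\theta_{t,s}=\theta$. Draw $i\sim q_t$, and then $z_{t,s}\sim\gP_{\sigma_\theta(i)}$
    \STATE Update $\theta\leftarrow\Pi\big(\theta-\gamma\nabla\ell(\theta,z_{t,s})\big)$
  \ENDFOR
  \STATE Let $u_t=\theta_{t,s}$ for a uniformly random $s\in[M]$
  \STATE Draw one fresh sample $z'_j\sim\gP_j$ for each $j\in S(u_t)$
  \STATE Give every group $i\in[K]$ the reward $x_{t,i}=\ell(u_t,z'_j)$, where $j=\sigma_{u_t}(i)$
\ENDFOR
\STATE \textbf{Return:} $\bar\theta=\frac1T\sum_{t=1}^Tu_t$
\end{algorithmic}
\end{algorithm}

\subsection{Computing the Proxies}

Call the pilot \emph{accurate} if $|\hat R_i(\theta)-R_i(\theta)|\le\alpha$ for all $i\in[K]$ and $\theta\in\Theta$.

\begin{lemma}\label{lem:pilot}
A pilot of any fixed size is accurate with probability at least $1-\delta/(2K)$.
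\end{lemma}

\begin{lemma}\label{lem:proxy}
If the pilot is accurate, then at every $\theta\in\Theta$:
\begin{enumerate}
\item[(a)] $R_{\sigma_\theta(i)}(\theta)\ge R_i(\theta)$ for all $i\in[K]$;
\item[(b)] if $4\alpha\le\lambda$, then $S(\theta)$ is contained in every $\lambda$-dominant set at $\theta$, so $|S(\theta)|\le\beta_\lambda$.
\end{enumerate}
\end{lemma}

\subsection{Convergence of the Game}

Part (a) is all that convergence requires. Sparsity is used only to count samples.

\begin{lemma}\label{lem:game}
Fix an accurate pilot. Then $\err(\bar\theta)\le\eps$ with probability at least $1-\delta/2$. The same holds if each round uses one of several fixed accurate pilots, selected on the basis of the earlier rounds.
\end{lemma}

The proxy risk $\theta\mapsto R_{\sigma_\theta(i)}(\theta)$ need not be convex or even continuous. This does no harm, because gradient descent is compared with $\theta^*$ on the convex losses $\ell(\cdot,z_{t,s})$ that were actually drawn.

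\subsection{Sample Complexity of \texttt{Proxy-GDRO}}

\begin{theorem}\label{thm:main}
For every $\lambda\in(0,1]$, with probability at least $1-\delta$, Algorithm~\ref{alg:main} returns an $\eps$-optimal hypothesis and draws at most
\begin{equation}\label{eq:main}
Km_\lambda+T(M+\beta_\lambda)
=O\left(\frac{K\big(n\ln(2+GD)+\ln(K/\delta)\big)}{\lambda^2}+\frac{D^2G^2+\beta_\lambda\ln(K/\delta)}{\eps^2}\right)
\end{equation}
samples. In particular, its sample complexity satisfies~\eqref{eq:source}.
\end{theorem}

\section{\texorpdfstring{$\lambda^*$}{lambda*}-Adaptive Sample Complexity}\label{sec:adaptive}

The input $\lambda$ affects Algorithm~\ref{alg:main} only through the size of the pilot. To dispense with it, we balance the cost of the pilot against the cost of the rewards. The algorithm \texttt{Proxy-GDRO-A} keeps a \emph{level} $k$, initially $1$, and runs Algorithm~\ref{alg:main} with a pilot of size $\lceil kT/K\rceil$ and one extra line at the end of each round:
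\begin{center}
if $|S(u_t)|>k$, then double $k$ and draw a new pilot of size $\lceil kT/K\rceil$.
\end{center}
The quantities $\alpha$, $S$ and $\sigma$ always refer to the current pilot. The game is never restarted.

\begin{theorem}\label{thm:adaptive}
With probability at least $1-\delta$, \texttt{Proxy-GDRO-A} returns an $\eps$-optimal hypothesis, and the number of samples it draws obeys the right-hand side of~\eqref{eq:main} for all $\lambda\in(0,1]$ simultaneously.
\end{theorem}

Taking $\lambda$ to be a minimizer $\lambda^*$ of~\eqref{eq:source} gives the bound of~\cite[Theorem~4.1]{NMG} without its factor $\ln(1/\eps)$, and no cover of $\Theta$ is ever computed. The semi-adaptive bound of~\cite[Theorem~4.2]{NMG} also follows, since its hypothesis says that the first term of~\eqref{eq:source} at $\lambda^*$ is less than $\ln(K)\ln(K/\delta)/\eps^2$.

\section{Conclusion and Future Work}

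Once low-risk groups are represented by the empirical leader, sparse GDRO becomes a full-information game whose reward vector costs at most $\beta_\lambda$ samples. The textbook analyses of Hedge and gradient descent then give both the known-$\lambda$ bound and the adaptive bound. The dimension $n$ enters only through the pilot, and it would be interesting to know whether a term of order $Kn/\lambda^2$ can be replaced by one that depends on neither $n$ nor $\eps$.

\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:pilot}}

For $j\ge0$, let $N_j$ be a maximal $(2^{-j}/G)$-separated subset of $\Theta$. Comparing volumes gives
\[
|N_j|\le(1+2^{j+1}GD)^n\le(2+2GD)^{n(j+1)}.
\]
To each $v\in N_j$ attach a \emph{link} of level $j$. For $j=0$ this is the function $\ell(v,\cdot)$. For $j\ge1$ it is $\ell(v,\cdot)-\ell(v',\cdot)$, where $v'$ is a nearest point of $N_{j-1}$. By maximality and the Lipschitz property, a link of level $j$ is at most $2^{1-j}$ in absolute value.

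Fix a group and a link of level $j$. By~\eqref{eq:azuma}, the pilot average of the link is within $2^{2-j}\sqrt{2(j+1)H/m}$ of its mean, except with probability $2e^{-(j+1)H}$. Since $(2+2GD)^ne^{-H}=\delta/(8K^2)$, the total failure probability over all groups and links is at most
\[
2K\sum_{j\ge0}\Big(\frac{\delta}{8K^2}\Big)^{j+1}\le\frac{\delta}{2K}.
\]
For $\theta\in\bigcup_jN_j$, the function $\ell(\theta,\cdot)$ is a telescoping sum of links, at most one from each level. So if no link fails,
\[
|\hat R_i(\theta)-R_i(\theta)|\le8\sqrt{2H/m}\,\sum_{j\ge0}2^{-j-1}\sqrt{j+1}\le16\sqrt{H/m},
\]
where the last sum is at most $\sqrt2$ by Jensen's inequality. The set $\bigcup_jN_j$ is dense in $\Theta$, and continuity extends the bound to every $\theta$.\qed

\subsection{Proof of Lemma~\ref{lem:proxy}}

We omit the argument $\theta$. Part (a) is trivial for $i\in S$, and for $i\notin S$ we have
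\[
R_i\le\hat R_i+\alpha\le\hat R_b-\alpha\le R_b.
\]
For part (b), let $i\in S$. For every group $j$,
\[
R_i\ge\hat R_i-\alpha>\hat R_j-3\alpha\ge R_j-4\alpha\ge R_j-\lambda.
\]
Hence $i$ cannot lie outside a $\lambda$-dominant set.\qed

\subsection{Proof of Lemma~\ref{lem:game}}

Let $A_t=\frac1M\sum_s\ell(\theta_{t,s},z_{t,s})$ and $A_t^*=\frac1M\sum_s\ell(\theta^*,z_{t,s})$. Fix a group $a$ and write
\begin{equation}\label{eq:split}
R_a(u_t)-\gL^*=\big(x_{t,a}-\inp{q_t}{x_t}\big)+\big(A_t-A_t^*\big)+Y_t,
\end{equation}
where
\[
Y_t=\big[R_a(u_t)-x_{t,a}\big]+\big[\inp{q_t}{x_t}-A_t\big]+\big[A_t^*-\gL^*\big].
\]
We sum each of the three terms of~\eqref{eq:split} over $t$. The first two bounds hold on every run.

\paragraph{The max-player.}
Let $W_t=\sum_i\exp(\eta\sum_{r\le t}x_{r,i})$, so that $W_0=K$. The rewards lie in $[0,1]$ and $\eta\le1$. Since $e^y\le1+y+y^2$ on $[0,1]$, we get $\ln(W_t/W_{t-1})\le\eta\inp{q_t}{x_t}+\eta^2$. Also $\eta\sum_tx_{t,a}\le\ln W_T$. Therefore
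\[
\sum_t\big(x_{t,a}-\inp{q_t}{x_t}\big)\le\frac{\ln K}{\eta}+\eta T\le2\sqrt{\Lambda T}.
\]

\paragraph{The min-player.}
Projection is nonexpansive and $\ell(\cdot,z)$ is convex, so a gradient step from $\theta$ to $\theta^+$ on a sample $z$ satisfies
\begin{equation}\label{eq:step}
\ell(\theta,z)-\ell(\theta^*,z)\le\frac{\|\theta-\theta^*\|_2^2-\|\theta^+-\theta^*\|_2^2}{2\gamma}+\frac{\gamma G^2}{2}.
\end{equation}
Summing over all $MT$ steps and dividing by $M$ gives
\[
\sum_t(A_t-A_t^*)\le\frac{2D^2}{\gamma M}+\frac{\gamma G^2T}{2}=2DG\sqrt{T/M}\le2\sqrt{\Lambda T}.
\]

\paragraph{The noise.}
Let $\E_t$ denote expectation given the rounds before $t$. These rounds determine $q_t$ and the proxy map $\sigma$ used in round $t$. Each bracket of $Y_t$ lies in $[-1,1]$ and has nonpositive mean under $\E_t$:
\begin{itemize}
\item Given also $u_t$, the reward $x_{t,a}$ has mean $R_{\sigma_{u_t}(a)}(u_t)\ge R_a(u_t)$, by Lemma~\ref{lem:proxy}(a).
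\item Put $f_t(\theta)=\sum_iq_{t,i}R_{\sigma_\theta(i)}(\theta)$. All samples are fresh and $u_t$ is a uniformly chosen iterate of the round, so
\[
\E_t\inp{q_t}{x_t}=\E_tf_t(u_t)=\frac1M\sum_s\E_tf_t(\theta_{t,s})=\E_tA_t.
\]
\item Given also the group $j$ from which $z_{t,s}$ is drawn, $\ell(\theta^*,z_{t,s})$ has mean $R_j(\theta^*)\le\gL^*$.
\end{itemize}
By~\eqref{eq:azuma}, we have $\sum_tY_t\le3\sqrt{2\Lambda T}\le5\sqrt{\Lambda T}$, except with probability $e^{-\Lambda}=\delta/(2K)$.

\medskip
Take a union bound over $a$ and use the convexity of $R_a$. With probability at least $1-\delta/2$,
\[
\err(\bar\theta)\le\max_a\frac1T\sum_t\big(R_a(u_t)-\gL^*\big)\le9\sqrt{\Lambda/T}\le\eps,
\]
as claimed.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemmas~\ref{lem:pilot} and~\ref{lem:game}, with probability at least $1-\delta$ the pilot is accurate and $\bar\theta$ is $\eps$-optimal. The pilot costs $Km_\lambda$ samples. Round $t$ costs $M+|S(u_t)|\le M+\beta_\lambda$ samples, by Lemma~\ref{lem:proxy}(b). The estimates $T\le82\Lambda/\eps^2$ and $M\le1+D^2G^2/\Lambda$ give~\eqref{eq:main}. For $GD\ge1$ we have $H=O(n\ln(GDK/\delta))$, which gives~\eqref{eq:source}.\qed

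\section{Proofs for Section~\ref{sec:adaptive}}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
The level cannot double once $k\ge K$, so there are at most $J=1+\lceil\log_2K\rceil\le K$ possible levels. For the analysis, draw the pilots of all these levels in advance, and charge only for those that are used. By Lemma~\ref{lem:pilot}, all of them are accurate with probability at least $1-\delta/2$. Fix such pilots. Lemma~\ref{lem:game} then gives $\err(\bar\theta)\le\eps$ with probability at least $1-\delta/2$.

To count samples, take any $\lambda\in(0,1]$ and let $B=\max\{Km_\lambda/T,\beta_\lambda\}\ge1$. At a level $k\ge B$, the pilot has size at least $m_\lambda$. Lemma~\ref{lem:proxy}(b) then gives $|S(u_t)|\le\beta_\lambda\le k$, and no doubling occurs. Hence $k\le2B$ throughout.

The pilot of level $k$ costs at most $kT+K$ samples, so the pilots together cost at most $4BT+KJ$. The rewards cost at most $2B$ samples in a round without doubling, and at most $K$ in each of the fewer than $J$ other rounds. The gradient steps cost $MT$. Since $J\le m_\lambda$, the total is at most
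\[
MT+6BT+2KJ\le8\big(Km_\lambda+T(M+\beta_\lambda)\big).\qedhere
\]
\end{proof}

\section{The Same Bound for \texttt{SB-GDRO}}\label{app:sb}

This appendix is not needed for Theorems~\ref{thm:main} and~\ref{thm:adaptive}. It proves~\eqref{eq:source} for the unmodified algorithm of~\cite{NMG}. The first two steps condense arguments of~\cite{NM,NMG,Neu}. The third uses the comparison with $\theta^*$ from Lemma~\ref{lem:game} in place of ghost iterates.

\texttt{SB-GDRO} draws a pilot of size $m=\lceil38400\,n\ln(741GDK/\delta)/\lambda^2\rceil$. In round $t$ it sorts the values $\hat R_i(\theta_t)$ in decreasing order. The set $S_t$ consists of the groups before the first gap of at least $0.7\lambda$, or of all groups if there is no such gap. Let $\kappa=\ln(3K/\delta)$ and $\eta_t=(\kappa/\sum_{r\le t}|S_r|)^{1/2}$. The algorithm draws $i_t$ from $q_{t,i}\propto\ind{i\in S_t}e^{\eta_tX_{t-1,i}}$, where $X_0=0$, and then draws $z_t\sim\gP_{i_t}$. It sets
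\[
p_t=q_{t,i_t},\quad h_t=1-\ell(\theta_t,z_t),\quad y_t=\frac{h_t}{p_t+\eta_t/2},\quad
X_{t,i}=X_{t-1,i}+\ind{i\in S_t}\big(p_t-\ind{i=i_t}\big)y_t.
\]
This is the update of~\cite{NMG}, rewritten using $p_ty_t=h_t-\eta_ty_t/2$. It then takes a projected gradient step of size $D/(G\sqrt t)$ on $\ell(\cdot,z_t)$. After $T$ rounds it returns $\bar\theta=\frac1T\sum_t\theta_t$.

\begin{proposition}
Let $GD\ge1$. For every $T$, with probability at least $1-\delta$, \texttt{SB-GDRO} satisfies
\[
T\cdot\err(\bar\theta)\le3DG\sqrt T+9\sqrt{\kappa\beta_\lambda T}+2\kappa.
\]
Hence $T=O((D^2G^2+\kappa\beta_\lambda)/\eps^2)$ rounds suffice, and the sample count $Km+T$ satisfies~\eqref{eq:source}.
\end{proposition}

\begin{proof}
Since $H\le2n\ln(741GDK/\delta)$, we have $\alpha\le0.15\lambda$. Fix an accurate pilot, which by Lemma~\ref{lem:pilot} excludes probability at most $\delta/2$. A $\lambda$-dominant set other than $[K]$ is a prefix of the sorted order followed by a gap of at least $0.7\lambda$, so $|S_t|\le\beta_\lambda$. Also, each group outside $S_t$ has smaller true risk at $\theta_t$ than each group inside. Put $Q=\sqrt{\kappa\beta_\lambda T}$. Then $\eta_t\ge\kappa/Q$ and $\sum_t\eta_t|S_t|\le2Q$. Fix a group $a$, let $I_t=\ind{a\in S_t}$, and let $\E_t$ denote expectation given the rounds before $t$.

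\emph{Step 1.} The function $\Phi_t(\nu)=\nu^{-1}\ln(\frac1K\sum_ie^{\nu X_{t,i}})$ is nondecreasing in $\nu>0$, by the power mean inequality. Passing from $X_{t-1}$ to $X_t$ leaves the weights $e^{\eta_tX_{\cdot,i}}$ outside $S_t$ unchanged, and multiplies their total inside $S_t$ by
\[
e^{\eta_tp_ty_t}\big(1-p_t+p_te^{-\eta_ty_t}\big)\le e^{p_t\eta_t^2y_t^2/2}\le e^{\eta_t^2y_t/2}.
\]
Thus $\Phi_t(\eta_t)\le\Phi_{t-1}(\eta_t)+\eta_ty_t/2$. As $\eta_t$ decreases, this telescopes to $X_{T,a}\le(\ln K)/\eta_T+\sum_t\eta_ty_t/2$. Expanding $X_{T,a}$ gives
\begin{equation}\label{eq:sb}
\sum_tI_th_t\le Q+\sum_t\eta_ty_t+\sum_t\ind{i_t=a}y_t.
\end{equation}

\emph{Step 2.} Let $\nu_t\in[0,\eta_t]$ and $U_t\subseteq S_t$ be determined by the rounds before $t$. From $v/(1+v/2)\le\ln(1+v)$ for $v\ge0$, we get $e^{\nu_ty_t}\le1+\nu_th_t/p_t$. Hence
\[
\E_t\exp\big(\nu_ty_t\ind{i_t\in U_t}\big)\le e^{\nu_t\mu_t},\qquad\text{where }\mu_t=\sum_{i\in U_t}\big(1-R_i(\theta_t)\big).
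\]
Markov's inequality, applied to the resulting supermartingale, gives $\sum_t\nu_t(y_t\ind{i_t\in U_t}-\mu_t)\le2\kappa$, except with probability $e^{-2\kappa}$. The choices $(\nu_t,U_t)=(\eta_t,S_t)$ and $(\nu_t,U_t)=(\kappa/Q,\{a\}\cap S_t)$ bound the two sums on the right of~\eqref{eq:sb}, and yield
\[
\sum_tI_t\big(R_a(\theta_t)-\ell(\theta_t,z_t)\big)\le5Q+2\kappa.
\]

\emph{Step 3.} The variables
\[
Y_t=(1-I_t)\big(R_a(\theta_t)-\ell(\theta_t,z_t)\big)+\ell(\theta^*,z_t)-\gL^*
\]
satisfy $|Y_t|\le2$ and $\E_tY_t\le0$. By~\eqref{eq:azuma}, $\sum_tY_t\le4Q$, except with probability $e^{-2\kappa}$. Summing~\eqref{eq:step} with the decreasing step sizes $D/(G\sqrt t)$ gives $\sum_t(\ell(\theta_t,z_t)-\ell(\theta^*,z_t))\le3DG\sqrt T$.

Adding the last three bounds gives $\sum_t(R_a(\theta_t)-\gL^*)\le3DG\sqrt T+9Q+2\kappa$. This holds for all $a$ at once, except with probability $(2K+1)e^{-2\kappa}\le\delta/2$. The claim follows from the convexity of $R_a$.
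\end{proof}

\end{document}
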